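\documentclass[12pt]{article}

\title{Optimal improvement of least squares in a regression with arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\cF{{\cal F}}
\newcommand\cG{{\cal G}}
\newcommand\cL{{\cal L}}
\newcommand\cN{{\cal N}}
\newcommand\cD{{\cal D}}
\newcommand\cQ{{\cal Q}}
\newcommand\cV{{\cal V}}
\def\bbr{{\mathbb R}}
\def\E{{\bf E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
We determine by how much the least squares estimate can be improved,
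uniformly over a compact parameter set, when the noise is known only
to be centered, to be square integrable and to have entropy power at
least $\sigma^2$. No Gaussian structure, symmetry, independence or
upper bound on the variance is assumed. The improved estimates
subtract an optimal transport map from the observation. For every
compact convex set, every dimension and every $\sigma$, the largest
guaranteed reduction of the quadratic risk is found up to an absolute
constant, in terms of the intrinsic volumes of the set. For every
compact Jordan measurable set of positive volume its exact asymptotics
as $\sigma\to0$ is found; it depends on the volume alone. The results
are applied to a regression with Ornstein--Uhlenbeck--L\'evy noise and
to a regression with arbitrary, possibly nonlinear, autoregressive
noise.
\end{abstract}

\vspace*{5mm} \noindent {\bf Keywords} Non-Gaussian regression $\cdot$
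Improved estimates $\cdot$ Robust quadratic risk $\cdot$ Entropy power
$\cdot$ Optimal transport $\cdot$ Monge--Amp\`ere equation $\cdot$
Wills functional

\vspace*{5mm} \noindent {\bf Mathematics Subject Classification
(2020)} 62H12 - 62C20 - 62M10 - 49Q22 - 52A40

\section{Introduction}\label{sec:1}

James and Stein (1961) showed that shrinking a Gaussian vector of
dimension at least three gives a better estimate of its mean. Much
work has since gone into finding out how far this depends on the
Gaussian law. Brown (1966) treated a general fixed location family.
Explicit improvements are known for spherically symmetric noise (see
Fourdrinier et al.\ 2018), for independent coordinates with known
moments (Shinozaki 1984), for sign-invariant noise (Xu 1997) and, in
high dimension, for noise with a suitable Stein kernel or zero-bias
transform (Fathi et al.\ 2022).

Pchelintsev (2011) studied dependent noise with an unknown law. He
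assumed it to be conditionally Gaussian, with a covariance matrix
bounded from below by $\lambda_*I$ and bounded from above in mean. On
a compact parameter set of radius $d$ he showed that the estimate
$Y-cY/\|Y\|$ lowers the risk by a fixed amount. The amount he obtained
is at most $(p-1)^2\lambda_*^2/d^2$, where $p$ is the dimension. The
same estimate underlies later work on nonparametric regression with
L\'evy noise (Pchelintsev et al.\ 2017). This raises two questions:
what property of the noise makes such a guarantee possible, and how
large can the guarantee be?

Consider the regression model
\begin{equation}\label{1.1}
Y=\theta+\xi,
\end{equation}
where $\theta$ belongs to a compact set $\Theta\subset\bbr^p$,
$p\ge1$, and the law $Q$ of the noise $\xi$ is unknown. The least
squares estimate (LSE) is $\hat\theta=Y$. If $\xi$ has a density $f$,
its entropy and entropy power are
\begin{equation*}
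h(\xi)=-\int f\ln f\,dx,\qquad N(\xi)=\frac1{2\pi e}\,e^{2h(\xi)/p}.
\end{equation*}
Let $\cQ_\sigma$ be the class of all laws satisfying two conditions.

\smallskip
$({\bf H_1})$ {\sl $\E\xi=0$ and $\E\|\xi\|^2<\infty$.}

\smallskip
$({\bf H_2})$ {\sl $\xi$ has a density and $N(\xi)\ge\sigma^2$, where
$\sigma>0$ is known.}

\smallskip
A Gaussian law $\cN_p(0,D)$ belongs to $\cQ_\sigma$ exactly when
$\det D\ge\sigma^{2p}$. Conditioning does not increase entropy, so a
noise with conditional law $\cN_p(0,\cD(\cG))$ given a
$\sigma$-algebra $\cG$ satisfies
\begin{equation*}
N(\xi)\ge\exp\big(p^{-1}\E\ln\det\cD(\cG)\big).
\end{equation*}
Pchelintsev's setting is therefore included, with
$\sigma^2=\lambda_*$. Condition $({\bf H_2})$ survives the addition of
any independent noise. It also holds whenever the density is bounded
by $(2\pi e\sigma^2)^{-p/2}$.

For an estimate $\theta^*$, that is, a Borel function of $Y$, put
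\begin{equation*}
\Delta_Q(\theta)=\E\|\theta^*-\theta\|^2-\E\|\hat\theta-\theta\|^2 .
\end{equation*}
The problem is to find the largest guaranteed gain
\begin{equation}\label{1.2}
G_\sigma(\Theta)=\sup_{\theta^*}\ \inf_{\theta\in\Theta}\
\inf_{Q\in\cQ_\sigma}\big(-\Delta_Q(\theta)\big)
\end{equation}
and estimates which attain it.

The main results are Theorems \ref{Th.3.1} and \ref{Th.3.4}. Put
\begin{equation}\label{1.3}
W(s)=\int_{\bbr^p}\exp\Big(-\frac{\dist^2(y,\Theta)}{2s^2}\Big)dy
\end{equation}
and let $s$ solve $sW(s)^{1/p}=\sqrt{2\pi}\,\sigma^2$. Theorem
\ref{Th.3.1} states that for every compact convex $\Theta$, every $p$
and every $\sigma$
\begin{equation*}
ps^2\le G_\sigma(\Theta)\le C\,ps^2,
\end{equation*}
where $C$ is an absolute constant. Theorem \ref{Th.3.4} states that
for every compact $\Theta$ with volume $|\Theta|>0$ and with boundary
of measure zero
\begin{equation*}
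\lim_{\sigma\to0}\frac{G_\sigma(\Theta)}{\sigma^4}
=4\pi p^2\left(\frac{\Gamma(p/2)}{\Gamma(p)\,|\Theta|}\right)^{2/p}.
\end{equation*}
For the single law $\cN_p(0,\sigma^2I)$ and a regular domain, the
corresponding limit is four times the first Dirichlet eigenvalue of
the Laplacian (Levit 1980; Berkhin and Levit 1980; Bickel 1981). For
the class $\cQ_\sigma$ the Laplacian is replaced by the
Monge--Amp\`ere operator, and the shape of $\Theta$ drops out. The
radius of $\Theta$ is thus not the relevant quantity. On an
$\ell_1$-ball the gain can exceed both Pchelintsev's bound and the
gain of every affine estimate by a factor of order $p$.

Several tools are borrowed. In place of Stein's identity we use the
symmetrized Talagrand inequality of Fathi (2018), which is an entropic
form of the Blaschke--Santal\'o inequality. Testing against a
transport map and comparing a trace with a determinant is a known
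method in analysis. Cordero-Erausquin (2002) used it for the
logarithmic Sobolev inequality, and Serre (2018) for positive matrix
fields. Transport maps serve as multivariate ranks in Chernozhukov et
al.\ (2017), and as denoisers which reproduce a prior in Garc\'ia
Trillos and Sen (2024). Up to scaling, \eqref{1.3} is the Wills
functional (Hadwiger 1975), whose role in Gaussian universal coding
was described by Mourtada (2023). We are not aware of earlier results
on the quantity \eqref{1.2}.

Section \ref{sec:2} introduces the estimates and bounds their risk
under an arbitrary noise. Section \ref{sec:3} proves the two main
theorems. Sections \ref{sec:4} and \ref{sec:5} treat the two models of
Pchelintsev (2011), namely a continuous time regression with pulse
noise and a regression with autoregressive noise. The technical lemmas
are proved in the Appendix. Throughout, the prime denotes
transposition.

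\section{On improved estimation in a regression with arbitrary noise}\label{sec:2}

By the theorem of Brenier (1991) and McCann (1995), an absolutely
continuous probability measure on $\bbr^p$ can be carried to any other
probability measure by the gradient of a convex function. Fix a
probability density $q$, and let $T_q$ be such a gradient carrying $q$
to $\cN_p(0,I)$. For $s>0$ consider the estimate
\begin{equation}\label{2.1}
\theta^*=Y-s\,T_q(Y).
\end{equation}
Pchelintsev's correction $Y/\|Y\|$ is also the gradient of a convex
function, and this is the feature that \eqref{2.1} retains. We write
$K(Y\|q)$ for the Kullback--Leibler divergence of the law of $Y$ from
$q$, and $q_0$ for the density of $\cN_p(0,I)$.

\begin{theorem}\label{Th.2.1}
Let the noise in \eqref{1.1} satisfy $({\bf H_1})$ and have finite
entropy, and let $K(Y\|q)<\infty$. Then for the estimate \eqref{2.1}
\begin{equation}\label{2.2}
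\Delta_Q(\theta)\le 2s^2K(Y\|q)-ps^2\Big(1+\ln\frac{N(\xi)}{s^2}\Big).
\end{equation}
\end{theorem}

The proof rests on the following known result.

\begin{lemma}[Fathi 2018]\label{Le.2.2}
Let $U$ and $Z$ be random vectors in $\bbr^p$ and let $\E U=0$. Then
the square of the quadratic Wasserstein distance between their laws
is at most $2K(U\|q_0)+2K(Z\|q_0)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Th.2.1}]
Put $U=\xi/s$ and $Z=T_q(Y)$. Divergence does not increase under a
measurable map, so $K(Z\|q_0)\le K(Y\|q)$. In particular
$\E\|Z\|^2<\infty$. The vector $Z=T_q(\theta+sU)$ is the value at $U$
of the gradient of a convex function. Hence $(U,Z)$ is an optimal
coupling for the quadratic cost (Villani 2003, Theorem 2.12). This is
true whatever $\theta$ and $Q$ are. By Lemma \ref{Le.2.2},
\begin{equation*}
\E\|\theta^*-\theta\|^2=s^2\E\|U-Z\|^2\le2s^2K(U\|q_0)+2s^2K(Y\|q).
\end{equation*}
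It remains to note that
$2s^2K(U\|q_0)=\E\|\xi\|^2-ps^2-ps^2\ln(N(\xi)/s^2)$.
\end{proof}

\begin{corollary}\label{Co.2.3}
Let $K^*\ge0$ and $s^2=\sigma^2e^{-2K^*/p}$. Then the estimate
\eqref{2.1} satisfies
\begin{equation*}
\Delta_Q(\theta)\le-p\,\sigma^2e^{-2K^*/p}
\end{equation*}
for all $\theta\in\bbr^p$ and $Q\in\cQ_\sigma$ such that
$K(Y\|q)\le K^*$.
\end{corollary}

\begin{remark}
The law $Q$ may depend on $\theta$. The corollary therefore applies to
any square integrable unbiased estimate $Y$ with entropy power at
least $\sigma^2$, in any statistical model. Its bound is sharp to
first order. Indeed, let $Q=\cN_p(0,\sigma^2I)$ and $\|\theta\|\le d$,
and let $q$ be the density of $\cN_p(0,vI)$ with $v=\sigma^2+d^2/p$.
One can take $K^*=(p/2)\ln(v/\sigma^2)$, which gives the gain
$p\sigma^4/v$. By the theorem of Pinsker (1980) this is asymptotically
the best possible as $p\to\infty$ with $\sigma$ and $v$ fixed.
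\end{remark}

\begin{corollary}\label{Co.2.4}
Let $\Theta$ be any compact set and let $\tau\ge\sigma$. There is an
estimate of the form \eqref{2.1} such that, for all $Q\in\cQ_\sigma$
with $\E\|\xi\|^2\le p\tau^2$,
\begin{equation*}
\sup_{\theta\in\Theta}\Delta_Q(\theta)\le-2\pi p\,\sigma^4\,W(\tau)^{-2/p}.
\end{equation*}
\end{corollary}

\begin{proof}
Take $q(y)=W(\tau)^{-1}\exp(-\dist^2(y,\Theta)/2\tau^2)$. Since
$\dist(Y,\Theta)\le\|\xi\|$, Corollary \ref{Co.2.3} applies with
$K^*=\ln W(\tau)-(p/2)\ln(2\pi\sigma^2)$.
\end{proof}

For example, if $\Theta$ consists of $M$ points, however far apart,
the gain is at least $p\sigma^4\tau^{-2}M^{-2/p}$.

Theorem \ref{Th.2.1} also shows how far an unbiased estimate is from
being a Bayes estimate. Let $N(Y|\theta)$ be the entropy power
corresponding to the conditional entropy $h(Y|\theta)$.

\begin{corollary}\label{Co.2.5}
Let $\theta$ and $Y$ be random vectors with $\E\|Y\|^2<\infty$,
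$\E(Y|\theta)=\theta$ and $h(Y|\theta)>-\infty$. Then
\begin{equation}\label{2.3}
\E\|Y-\theta\|^2-\E\|\E(\theta|Y)-\theta\|^2\ge p\,\frac{N(Y|\theta)^2}{N(Y)}.
\end{equation}
\end{corollary}

\begin{proof}
Let $q$ be the density of $Y$ and $s^2=N(Y|\theta)^2/N(Y)$. Apply
\eqref{2.2} conditionally on $\theta$ and take the expectation. The
mean of the divergence is $h(Y)-h(Y|\theta)$, so the mean of the
right-hand side is $-ps^2$. The posterior mean does at least as well
as \eqref{2.1}.
\end{proof}

\begin{remark}
If $Y-\theta$ is a white Gaussian noise independent of $\theta$, then
\eqref{2.3} is the inequality of Stam (1959) between the Fisher
information and the entropy power of $Y$. If instead $\theta$ is
Gaussian and independent of $Y-\theta$, a stronger inequality, for the
entropy of the conditional mean, was obtained by Atalik et al.\
(2022).
\end{remark}

\section{The largest guaranteed gain}\label{sec:3}

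We now return to the whole class $\cQ_\sigma$, with no upper bound on
the noise. First let $\Theta$ be a nonempty compact convex set, and
let $\Pi$ be the Euclidean projection onto it. The function
$sW(s)^{1/p}$ increases continuously from $0$ to $\infty$. Define
$s=s(\sigma)$ and a density $q$ by
\begin{equation}\label{3.1}
sW(s)^{1/p}=\sqrt{2\pi}\,\sigma^2,\qquad
q(y)=\frac1{W(s)}\exp\Big(-\frac{\dist^2(y,\Theta)}{2s^2}\Big),
\end{equation}
and put
\begin{equation}\label{3.2}
\theta^*=\tfrac12\big(Y-s\,T_q(Y)\big)+\tfrac12\,\Pi(Y).
\end{equation}

\begin{theorem}\label{Th.3.1}
For any $p\ge1$, $\sigma>0$ and compact convex $\Theta\subset\bbr^p$
the estimate \eqref{3.2} dominates the LSE:
\begin{equation}\label{3.3}
\sup_{\theta\in\Theta}\ \sup_{Q\in\cQ_\sigma}\Delta_Q(\theta)\le-ps^2 .
\end{equation}
Conversely, $G_\sigma(\Theta)\le C\,ps^2$ with an absolute constant
$C$. The converse remains true if the class $\cQ_\sigma$ in
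\eqref{1.2} is reduced to its log-concave members.
\end{theorem}

\begin{proof}
Write $\delta^2=\E\dist^2(Y,\Theta)$. By \eqref{3.1},
\begin{equation*}
2K(Y\|q)=-2h(\xi)+2\ln W(s)+\frac{\delta^2}{s^2}
=-p+p\ln\frac{\sigma^4}{s^2N(\xi)}+\frac{\delta^2}{s^2}.
\end{equation*}
Theorem \ref{Th.2.1} now shows that the risk difference of
$Y-sT_q(Y)$ is at most
\begin{equation*}
\delta^2-2ps^2\Big(1+\ln\frac{N(\xi)}{\sigma^2}\Big)\le\delta^2-2ps^2 .
\end{equation*}
The risk difference of $\Pi(Y)$ is at most $-\delta^2$, because
$\|\Pi(y)-\theta\|^2\le\|y-\theta\|^2-\dist^2(y,\Theta)$. The loss is
convex, so averaging the two estimates gives \eqref{3.3}.

For the converse we construct an unfavourable family of pairs
$(\theta,Q)$. Let $\nu$ be the image of the density $q$ under $\Pi$.
Let $\psi:\bbr^p\to\bbr$ be a convex function whose gradient carries
$\cN_p(0,s^{-2}I)$ to $\nu$. Since $\nabla\psi\in\Theta$ almost
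everywhere, the Legendre transform $\psi^*$ equals $+\infty$ outside
$\Theta$. Let $L$ be the affine hull of $\{\psi^*<\infty\}$, with its
Lebesgue measure (the unit mass if $L$ is a point). For
$\eta\in\bbr^p$ put
\begin{equation}\label{3.4}
f_\eta(x)=\exp\big(\eta'x-\psi^*(x)-\psi(\eta)\big),\qquad
p_\eta=f_\eta\Big/\int_Lf_\eta .
\end{equation}
Let $X$ have density $p_\eta$ on $L$, and let $\zeta\sim\cN_p(0,I)$ be
independent of $X$. Set
\begin{equation*}
Y=X+s\zeta,\qquad\theta(\eta)=\int_Lx\,p_\eta(x)\,dx\in\Theta .
\end{equation*}
The noise $\xi=Y-\theta(\eta)$ is centered and log-concave. The key
fact is that its entropy is large for every $\eta$ in a large ball.

\begin{lemma}\label{Le.3.2}
There is an absolute constant $\kappa\in(0,1]$ such that
$N(\xi)\ge\kappa^2\sigma^2$ whenever $\|\eta\|\le r:=\sqrt p/s$.
\end{lemma}

This lemma is proved in the Appendix. Now let $\eta$ be random, with
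density $w$ proportional to $(1-\|\eta\|^2/r^2)_+^{p+1}$, and let
$\zeta$ be independent of $(\eta,X)$. The variable $B=\|\eta\|^2/r^2$
has the beta distribution with parameters $(p/2,p+2)$. Hence
\begin{equation}\label{3.5}
\E\|\nabla\ln w(\eta)\|^2=\frac{4(p+1)^2}{r^2}\,\E\frac{B}{(1-B)^2}
=\frac{(p+1)(3p+2)}{r^2}\le10\,ps^2 .
\end{equation}
We have $\nabla_\eta p_\eta(x)=(x-\theta(\eta))p_\eta(x)$. Integrating
by parts in $\eta$, as in Diaconis and Ylvisaker (1979), we get
\begin{equation}\label{3.6}
\E\big(X-\theta(\eta)\,|\,X\big)=-\E\big(\nabla\ln w(\eta)\,|\,X\big).
\end{equation}

Suppose that an estimate $Y-v(Y)$ gains at least $G>0$ for all
$\theta\in\Theta$ and all log-concave $Q\in\cQ_{\kappa\sigma}$. By
Lemma \ref{Le.3.2} this applies conditionally on $\eta$. In particular
$\E\|v(Y)\|^2\le4\E\|\xi\|^2<\infty$. Using \eqref{3.6} and then
\eqref{3.5}, we obtain
\begin{align*}
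G&\le2\,\E\big(X-\theta(\eta)+s\zeta\big)'v(Y)-\E\|v(Y)\|^2\\
&=2\,\E\big(s\zeta-\nabla\ln w(\eta)\big)'v(Y)-\E\|v(Y)\|^2\\
&\le\E\|s\zeta-\nabla\ln w(\eta)\|^2\le11\,ps^2 .
\end{align*}
Thus $G_{\kappa\sigma}(\Theta)\le11p\,s(\sigma)^2$ for every $\sigma$.
As $W$ is increasing, \eqref{3.1} gives
$s(\sigma/\kappa)\le s(\sigma)/\kappa^2$. The converse follows with
$C=11\kappa^{-4}$.
\end{proof}

The constant $C$ obtained in this way is large, and we have not tried
to reduce it. Let $V_0=1,V_1,\ldots,V_p=|\Theta|$ be the intrinsic
volumes of $\Theta$.

\begin{corollary}\label{Co.3.3}
For a compact convex set $\Theta$, the ratio of $G_\sigma(\Theta)$ to
\begin{equation*}
p\,\min_{0\le j\le p}\big(\sigma^{2p}/V_j\big)^{2/(2p-j)}
\end{equation*}
lies between two positive absolute constants. In particular, a closed
convex set admits a positive guaranteed gain if and only if it is
bounded.
\end{corollary}

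\begin{proof}
By the formula of Hadwiger (1975),
$W(s)=\sum_jV_j(\sqrt{2\pi}s)^{p-j}$. So the equation for $s$ reads
\begin{equation*}
\sum_{j=0}^p(2\pi)^{-j/2}V_j\,s^{2p-j}=\sigma^{2p}.
\end{equation*}
Every term is at most $\sigma^{2p}$, and some term is at least
$2^{-p}\sigma^{2p}$. This gives the first claim. An unbounded convex
set contains segments with arbitrarily large $V_1$, which gives the
second.
\end{proof}

\begin{remark}
Let $\Theta=\{\theta:\sum_j|\theta_j|\le p\sigma\}$. Then
\begin{equation*}
\frac{\dist^2(y,\Theta)}{2\sigma^2}\ge\frac{\sqrt p\,\dist(y,\Theta)}{2\sigma}-\frac p8
\ge\frac{\sum_j|y_j|}{2\sigma}-\frac{5p}8,
\end{equation*}
so $W(\sigma)^{1/p}\le4e^{5/8}\sigma$. One always has $s\le\sigma$,
and hence \eqref{3.1} yields $s\ge\sigma/3$. The estimate \eqref{3.2}
therefore gains at least $p\sigma^2/9$ under every $Q\in\cQ_\sigma$.
In contrast, no affine estimate gains $\sigma^2$ uniformly on
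$\Theta$, even under the single law $\cN_p(0,\sigma^2I)$. Indeed, the
uniform prior on the vertices has covariance $p\sigma^2I$, so the
average gain of an affine estimate is at most $p\sigma^2/(p+1)$. The
bound of Pchelintsev (2011) with $\lambda_*=\sigma^2$ is also less
than $\sigma^2$ here.
\end{remark}

For small noise the gain can be found exactly, and convexity is not
needed. Put
\begin{equation*}
c_p=4\pi p^2\left(\frac{\Gamma(p/2)}{\Gamma(p)}\right)^{2/p},\qquad
\rho_\gamma(v)=\left(\frac{2p}{\gamma+\|v\|^2}\right)^p,\quad\gamma>0.
\end{equation*}
Integration in polar coordinates gives
\begin{equation}\label{3.7}
\int_{\bbr^p}\rho_\gamma(v)\,dv=(c_p/\gamma)^{p/2}.
\end{equation}

\begin{theorem}\label{Th.3.4}
Let $\Theta\subset\bbr^p$ be compact, with $|\Theta|>0$ and
$|\partial\Theta|=0$. Then
\begin{equation*}
\lim_{\sigma\to0}\sigma^{-4}G_\sigma(\Theta)=c_p\,|\Theta|^{-2/p}.
\end{equation*}
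If $\Theta$ is convex, the limit is the same when the class
$\cQ_\sigma$ in \eqref{1.2} is reduced to the Gaussian laws
$\cN_p(0,\sigma^2D)$ with $\det D=1$.
\end{theorem}

\begin{proof}
We use two lemmas, both proved in the Appendix. Let
$\Omega_\varepsilon$ be the set of points at distance more than
$\varepsilon$ from the complement of $\Theta$.

\begin{lemma}\label{Le.3.5}
Let $0<\gamma<c_p|\Theta|^{-2/p}$. There is a smooth convex function
$\varphi$ on $\bbr^p$ with bounded gradient such that
\begin{equation}\label{3.8}
2p\,(\det\nabla^2\varphi)^{1/p}\ge\gamma+\|\nabla\varphi\|^2\quad\mbox{on }\Theta .
\end{equation}
\end{lemma}

\begin{lemma}\label{Le.3.6}
Let $0<\gamma<\limsup_{\sigma\to0}\sigma^{-4}G_\sigma(\Theta)$. For
every $\varepsilon>0$ there is a smooth one-to-one map
$u:\Omega_\varepsilon\to\bbr^p$ with $\rho_\gamma(u)\det\nabla u\ge1$.
For convex $\Theta$ this also holds with the Gaussian class of Theorem
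\ref{Th.3.4} in place of $\cQ_\sigma$.
\end{lemma}

For $\gamma$ as in Lemma \ref{Le.3.6}, a change of variables and
\eqref{3.7} give
\begin{equation*}
|\Omega_\varepsilon|\le\int_{\Omega_\varepsilon}\rho_\gamma(u)\det\nabla u\,dx\le(c_p/\gamma)^{p/2}.
\end{equation*}
Letting $\varepsilon\to0$ we get $\gamma\le c_p|\Theta|^{-2/p}$. This
is the upper bound.

For the lower bound take $\gamma$ and $\varphi$ as in Lemma
\ref{Le.3.5}, and put
\begin{equation*}
\theta^*=Y-\sigma^2\nabla\varphi(Y).
\end{equation*}
Since $\E\xi=0$,
\begin{equation*}
-\sigma^{-4}\Delta_Q(\theta)=
2\sigma^{-2}\,\E\,\xi'\big(\nabla\varphi(\theta+\xi)-\nabla\varphi(\theta)\big)
-\E\|\nabla\varphi(\theta+\xi)\|^2 .
\end{equation*}
By \eqref{3.8}, the matrices $H=\nabla^2\varphi(\theta)$,
$\theta\in\Theta$, form a compact set of positive definite matrices.
Fix $\delta\in(0,1/2)$. Choose $r>0$ so that, for $\theta\in\Theta$
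and $\|x\|\le r$,
\begin{equation*}
\nabla^2\varphi(\theta+x)\ge(1-\delta)H,\qquad
\|\nabla\varphi(\theta+x)\|^2\le\|\nabla\varphi(\theta)\|^2+\delta .
\end{equation*}
Put $U(x)=x'Hx\,\min(1,r/\|x\|)$. As $\varphi$ is convex and
$\nabla\varphi$ is bounded, for all $x\in\bbr^p$
\begin{gather*}
x'\big(\nabla\varphi(\theta+x)-\nabla\varphi(\theta)\big)\ge(1-\delta)U(x),\\
\|\nabla\varphi(\theta+x)\|^2\le\|\nabla\varphi(\theta)\|^2+\delta+C_1U(x),
\end{gather*}
where $C_1$ does not depend on $\theta$ or $x$. Therefore, once
$C_1\sigma^2\le2\delta$,
\begin{equation}\label{3.9}
-\sigma^{-4}\Delta_Q(\theta)\ge2(1-2\delta)\sigma^{-2}\,\E U(\xi)-\|\nabla\varphi(\theta)\|^2-\delta .
\end{equation}

Let $\tau=2\sigma^2(\det H)^{1/p}$. The divergence of $Q$ from the
density proportional to $e^{-U/\tau}$ is nonnegative, that is,
\begin{equation*}
\tau^{-1}\E U(\xi)\ge h(\xi)-\ln\int e^{-U(x)/\tau}dx .
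\end{equation*}
Substituting $x=\sigma z$ and using dominated convergence, we see that
the integral equals $(2\pi\sigma^2)^{p/2}(1+o(1))$, uniformly in
$\theta\in\Theta$. By $({\bf H_2})$,
$h(\xi)\ge(p/2)\ln(2\pi e\sigma^2)$. Hence
\begin{equation*}
\sigma^{-2}\,\E U(\xi)\ge p(\det H)^{1/p}-o(1)
\end{equation*}
uniformly in $\theta\in\Theta$ and $Q\in\cQ_\sigma$. Insert this in
\eqref{3.9}, use \eqref{3.8}, and let $\sigma\to0$ and then
$\delta\to0$. We obtain
$\liminf\sigma^{-4}G_\sigma(\Theta)\ge\gamma$, as required.
\end{proof}

\begin{remark}
For a ball of radius $d$ the limit equals
\begin{equation*}
\frac{4p^2}{d^2}\left(\frac{\Gamma(p/2)\Gamma(p/2+1)}{\Gamma(p)}\right)^{2/p}.
\end{equation*}
For $p=1$ this is $\pi^2/d^2$, the constant found for a known Gaussian
law by Levit (1980) and Bickel (1981). So on an interval the Gaussian
gain is asymptotically attainable under all laws of $\cQ_\sigma$ at
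once. For $p=2$ the limit is $16/d^2$, whereas the bound of
Pchelintsev (2011) gives at most $1/d^2$.
\end{remark}

\section{Improved estimation in an Ornstein--Uhlenbeck--L\'evy regression model}\label{sec:4}

Let $n\ge1$ be an integer, and let the observations satisfy
\begin{equation}\label{4.1}
dy_t=\sum_{j=1}^p\theta_j\phi_j(t)\,dt+d\xi_t,\quad0\le t\le n,
\end{equation}
where the functions $\phi_j$ have period one and are orthonormal in
$\cL_2[0,1]$. The noise is given by
\begin{equation}\label{4.2}
d\xi_t=a\xi_t\,dt+\varrho_1dw_t+\varrho_2dz_t,\qquad\xi_0=0 .
\end{equation}
Here $w$ is a standard Brownian motion, and $z$ is any centered square
integrable L\'evy process independent of $w$. The law of $z$ and the
parameters $a,\varrho_1,\varrho_2$ are unknown. We assume only that
\begin{equation}\label{4.3}
-b\le a\le0,\qquad\varrho_1\ge\varrho_*>0,
\end{equation}
with known $b$ and $\varrho_*$. The LSE has coordinates
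$\hat\theta_j=n^{-1}\int_0^n\phi_j\,dy_t$. Solving \eqref{4.2} and
changing the order of integration, we find
\begin{equation}\label{4.4}
\hat\theta_j-\theta_j=\frac1n\int_0^ng_j(t)\,(\varrho_1dw_t+\varrho_2dz_t),
\end{equation}
where
\begin{equation*}
g_j(t)=\phi_j(t)+a\int_t^ne^{a(v-t)}\phi_j(v)\,dv .
\end{equation*}

\begin{theorem}\label{Th.4.1}
Let $\Theta$ be compact and convex. Let $\theta^*$ be the estimate
\eqref{3.2} with $Y=\hat\theta$ and
\begin{equation*}
\sigma^2=\frac{\varrho_*^2}{n}\Big((1+bn)^2e^{b+b^2/2}\Big)^{-1/p}.
\end{equation*}
Then $\sup_{\theta\in\Theta}\Delta_Q(\theta)\le-ps(\sigma)^2$ for all
$n\ge1$, $p\ge1$ and all noises satisfying \eqref{4.2}--\eqref{4.3}.
If every $\phi_j$ has zero mean, the factor $(1+bn)^2$ can be omitted.
\end{theorem}

\begin{proof}
The Brownian part of \eqref{4.4} has covariance matrix
$n^{-1}\varrho_1^2M_n$, where $M_n$ has the elements
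$n^{-1}\int_0^ng_ig_j\,dt$. The following bound is proved in the
Appendix.

\begin{lemma}\label{Le.4.2}
Under \eqref{4.3}, $\det M_n\ge(1+bn)^{-2}e^{-b-b^2/2}$. If every
$\phi_j$ has zero mean, then $\det M_n\ge e^{-b-b^2/2}$.
\end{lemma}

The other part of \eqref{4.4} is independent of the Brownian part, so
adding it does not decrease the entropy. Thus the law of
$\hat\theta-\theta$ belongs to $\cQ_\sigma$, and Theorem \ref{Th.3.1}
applies.
\end{proof}

\begin{remark}
For fixed $b$ one has $\sigma^2\sim\varrho_*^2/n$ when
$p/\ln(n+1)\to\infty$. The determinant cannot be replaced here by the
smallest eigenvalue. If $\phi_1\equiv1$ and $a<0$, then
$g_1(t)=e^{a(n-t)}$ and $\lambda_{\min}(M_n)\le1/(2|a|n)$. In
particular, the eigenvalue bound in Lemma 5.4 of the preprint
Pchelintsev (2011) fails in this case on the event that no jumps
occur. Some restriction such as $a\ge-b$ is also unavoidable. As
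$a\to-\infty$ we have $g_j\to0$ in $\cL_2[0,n]$, so the risk of the
LSE itself tends to zero.
\end{remark}

\section{Improved estimation in an autoregression}\label{sec:5}

Let the coordinates of the noise in \eqref{1.1} be adapted to a
filtration $(\cF_k)_{0\le k\le p}$ and satisfy
\begin{equation}\label{5.1}
\xi_k=f_k+\varepsilon_k,\qquad k=1,\ldots,p .
\end{equation}
Here $f_k$ is $\cF_{k-1}$-measurable, $\varepsilon_k$ is independent
of $\cF_{k-1}$, and both are centered and square integrable. Nothing
else is known about $f_k$. This covers linear autoregressions of any
order, stable or explosive, with arbitrary time-dependent
coefficients. It also covers centered nonlinear autoregressions.

\begin{proposition}\label{Pr.5.1}
Let $\Theta$ be compact and convex. Let the innovations in \eqref{5.1}
have densities, with $\prod_{k=1}^pN(\varepsilon_k)\ge\sigma^{2p}$.
Then for any $p\ge1$ the estimate \eqref{3.2} satisfies
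$\sup_{\theta\in\Theta}\Delta_Q(\theta)\le-ps(\sigma)^2$.
\end{proposition}

\begin{proof}
By the chain rule for entropy,
\begin{equation*}
h(\xi)=\sum_{k=1}^ph(\xi_k|\xi_1,\ldots,\xi_{k-1})
\ge\sum_{k=1}^ph(\xi_k|\cF_{k-1})=\sum_{k=1}^ph(\varepsilon_k).
\end{equation*}
So $Q\in\cQ_\sigma$, and Theorem \ref{Th.3.1} applies.
\end{proof}

For $f_k=a\xi_{k-1}$ and standard Gaussian innovations one can take
$\sigma=1$, whatever the real number $a$ is. Proposition 4.1 of
Pchelintsev (2011) requires $|a|\le\alpha<1$ with $\alpha$ known, and
$p>(1-\alpha)^{-2}$.

In general the map $T_q$ has to be computed numerically, but on a cube
it is explicit. Let $\Theta=[-d,d]^p$ and $\sigma=1$. Then $q$ is a
product density and
\begin{equation*}
s=\sqrt{1+\frac{d^2}{2\pi}}-\frac d{\sqrt{2\pi}} .
\end{equation*}
Let $\bar Y_k$ be the point of $[-d,d]$ nearest to $Y_k$, and let
$\Phi$ be the standard normal distribution function. The estimate
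\eqref{3.2} becomes
\begin{equation*}
\theta_k^*=\frac{Y_k+\bar Y_k}2-\frac s2\,\Phi^{-1}
\left(\frac{\bar Y_k+d+\sqrt{2\pi}\,s\,\Phi\big((Y_k-\bar Y_k)/s\big)}{2d+\sqrt{2\pi}\,s}\right).
\end{equation*}
This one function, applied to each observation separately, lowers the
total risk by at least $ps^2$ under every noise of Proposition
\ref{Pr.5.1}.

\begin{remark}
By the Cholesky decomposition, every Gaussian law in $\cQ_\sigma$
arises from a linear model \eqref{5.1} satisfying the condition of
Proposition \ref{Pr.5.1}. Hence on convex bodies Theorem \ref{Th.3.4}
gives the exact asymptotic gain for this class of autoregressions as
well. We do not claim optimality for smaller parametric families of
noises, such as the first order autoregression or \eqref{4.2}.
\end{remark}

\section{Appendix}\label{sec:6}

\subsection{Proof of Lemma \ref{Le.3.2}}

We use the theorem of Bourgain and Milman (1987). It gives an absolute
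constant $c_0>0$ such that every convex body $S\subset\bbr^p$ with the
origin in its interior satisfies
\begin{equation}\label{6.1}
|S|\,|S^\circ|\ge(c_0/p)^p,\qquad S^\circ=\{z:z'u\le1\ \mbox{for all }u\in S\}.
\end{equation}
(The general case follows from the symmetric one, since
$S^\circ\supset(S-S)^\circ$, and $|S-S|\le4^p|S|$ by Rogers and
Shephard 1957.)

Fix $\eta$ with $\|\eta\|\le\sqrt p/s$. Write $f=f_\eta$ for the
function in \eqref{3.4}, and put $g(z)=\exp(-\|z\|^2/2s^2)$. Both
functions are log-concave and at most one. Define
\begin{equation*}
H(z)=\sup_{x\in L}\sqrt{f(x)g(z-x)},\qquad J=\int_{\bbr^p}H(z)\,dz .
\end{equation*}

\emph{Step 1. The density of $Y$ is at most $4^p/J$.} This is a
functional inequality of Rogers--Shephard type (cf.\
Alonso-Guti\'errez et al.\ 2016), and we prove it directly. The
density is proportional to $m(y)=\int_Lf(x)g(y-x)\,dx$. Let
$k=\dim L$, $x_1\in L$ and $y,z\in\bbr^p$. Then
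\begin{align*}
m\Big(\frac{y+z}2\Big)
&=2^{-k}\int_Lf\Big(\frac{x+x_1}2\Big)\,g\Big(\frac{(y-x)+(z-x_1)}2\Big)dx\\
&\ge2^{-p}\sqrt{f(x_1)g(z-x_1)}\int_L\sqrt{f(x)g(y-x)}\,dx .
\end{align*}
The last integral is at least $m(y)$. Taking the supremum over $x_1$
and integrating in $z$, we get $2^p\int m\ge2^{-p}J\,m(y)$, as
claimed.

\emph{Step 2. A first bound for $J$.} Choose a subgradient $x_0$ of
$\psi$ at $\eta$, and put
\begin{equation*}
F(u)=\psi(\eta+u)-\psi(\eta)-x_0'u+\frac{s^2\|u\|^2}2,\qquad S=\{u:F(u)\le p\}.
\end{equation*}
The function $F$ is finite and convex, $F(0)=0$ and
$F(u)\ge s^2\|u\|^2/2$. So $S$ is a convex body with the origin in its
interior, and it lies in the ball of radius $\sqrt{2p}/s$ about the
origin.

The Legendre transform of $u\mapsto\psi(\eta+u)-\psi(\eta)$ is
$-\ln f$. The transform of a sum of finite convex functions is the
infimal convolution of their transforms. Hence
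\begin{equation*}
F^*(z)=-2\ln H(z+x_0).
\end{equation*}
We pass to level sets, as in Klartag and Milman (2005). Let
$z\in pS^\circ$. If $u\in S$, then $z'u-F(u)\le p$. If $u\notin S$,
then $u=tu_0$ with $t>1$ and $F(u_0)=p$, and so $F(u)\ge tp\ge z'u$.
Thus $F^*\le p$ on $pS^\circ$. By \eqref{6.1},
\begin{equation}\label{6.2}
J\ge e^{-p/2}p^p|S^\circ|\ge e^{-p/2}c_0^p\,|S|^{-1}.
\end{equation}

\emph{Step 3. A second bound for $J$.} Let $A=\{x:f(x)\ge e^{-p}\}$,
a closed subset of $\Theta$. Let $u\in S/2$ be such that
$x=\nabla\psi(\eta+u)$ exists. Using the convexity of $\psi$ twice, we
have
\begin{align*}
-\ln f(x)&=x'u-\psi(\eta+u)+\psi(\eta)\\
&\le\psi(\eta+2u)-2\psi(\eta+u)+\psi(\eta)\le F(2u)\le p .
\end{align*}
So $\nabla\psi$ maps almost all of $\eta+S/2$ into $A$. The set
$\eta+S/2$ lies in the ball of radius $2\sqrt p/s$ about the origin.
On that ball the density of $\cN_p(0,s^{-2}I)$ is at least
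$(s/\sqrt{2\pi})^pe^{-2p}$. By the choice of $\psi$,
\begin{equation*}
\nu(A)\ge(s/\sqrt{2\pi})^p\,e^{-2p}\,2^{-p}|S| .
\end{equation*}
If $\Pi(z)\in A$, we take $x=\Pi(z)$ in the definition of $H$ and get
\begin{equation*}
H(z)\ge e^{-p/2}g(z-\Pi(z))=e^{-p/2}W(s)q(z).
\end{equation*}
Integrating over such $z$ and using \eqref{3.1}, we find
\begin{equation}\label{6.3}
J\ge e^{-p/2}W(s)\,\nu(A)\ge e^{-5p/2}\,2^{-p}\sigma^{2p}\,|S| .
\end{equation}

Multiplying \eqref{6.2} by \eqref{6.3} eliminates $|S|$ and gives
$J\ge(c_1\sigma)^p$, where $c_1^2=c_0/(2e^3)$. By Step 1,
$h(\xi)\ge p\ln(c_1\sigma/4)$. The lemma follows with
$\kappa^2=\min\big(1,c_1^2/(32\pi e)\big)$. \qed

\subsection{Proof of Lemma \ref{Le.3.5}}

By \eqref{3.7}, $\int\rho_\gamma>|\Theta|$. As $\Theta$ is compact,
for some $\varepsilon>0$ its open $\varepsilon$-neighbourhood $O$
satisfies $|O|<\int\rho_\gamma$. Choose $R$ with
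$\int_{\|v\|\le R}\rho_\gamma=|O|$.

Let $\varphi_0$ be a convex function whose gradient carries Lebesgue
measure on $O$ to the measure $\rho_\gamma(v)\,dv$ on the ball
$\{\|v\|\le R\}$. We may take $\varphi_0$ to be $R$-Lipschitz on all
of $\bbr^p$, by replacing it with the supremum of its tangent planes
with slopes in that ball. The distributional Hessian of $\varphi_0$ is
a measure with positive semidefinite values. Let $H_0$ be the density
of its absolutely continuous part. The Monge--Amp\`ere equation
$\rho_\gamma(\nabla\varphi_0)\det H_0=1$ holds almost everywhere on
$O$ (McCann 1997; Villani 2003, Theorem 4.8). In other words,
\begin{equation}\label{6.4}
2p\,(\det H_0)^{1/p}=\gamma+\|\nabla\varphi_0\|^2\quad\mbox{a.e. on }O.
\end{equation}

Let $\omega$ be a smooth probability density supported in the ball of
radius $\varepsilon/2$, and put $\varphi=\varphi_0*\omega$. Then
$\varphi$ is smooth and convex, $\|\nabla\varphi\|\le R$, and
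$\nabla^2\varphi\ge H_0*\omega$. The function $\det^{1/p}$ is
increasing and concave on positive semidefinite matrices, and
$\|\cdot\|^2$ is convex. So \eqref{3.8} follows from \eqref{6.4} by
Jensen's inequality. \qed

\subsection{Proof of Lemma \ref{Le.3.6}}

Along some sequence $\sigma\to0$ there are estimates
$Y-\sigma^2v_\sigma(Y)$ which gain at least $\gamma\sigma^4$. This
means that
\begin{equation}\label{6.5}
\gamma+\E\|v_\sigma(\theta+\xi)\|^2\le2\sigma^{-2}\,\E\,\xi'v_\sigma(\theta+\xi)
\end{equation}
for all $\theta\in\Theta$ and all noise laws in the class. Their risks
do not exceed that of the LSE, so
$\E\|v_\sigma(\theta+\xi)\|^2\le4\sigma^{-4}\E\|\xi\|^2$. This bound
justifies the use of Fubini's theorem below. Let $\Omega$ be the
interior of $\Theta$.

\emph{Step 1. Passage to the limit.} Let $D$ be positive definite with
$\det D=1$, and let $k_\sigma$ be the density of $\cN_p(0,\sigma^2D)$.
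Let $\chi$ be a smooth function with compact support in $\Omega$, and
put $m_\sigma=\chi^2*k_\sigma$. We integrate \eqref{6.5} against
$\chi^2(\theta)\,d\theta$ and use
$xk_\sigma(x)=-\sigma^2D\nabla k_\sigma(x)$. This gives
\begin{equation}\label{6.6}
\int(\gamma+\|v_\sigma\|^2)\,m_\sigma\,dy\le-2\int v_\sigma'D\nabla m_\sigma\,dy .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{6.7}
\|\nabla m_\sigma\|^2/m_\sigma\le4\,\|\nabla\chi\|^2*k_\sigma .
\end{equation}
Together with \eqref{6.6} this yields
\begin{equation}\label{6.8}
\int\|v_\sigma\|^2m_\sigma\,dy\le16\,\lambda_{\max}^2(D)\int\|\nabla\chi\|^2dy .
\end{equation}
Both $m_\sigma\to\chi^2$ and $\nabla m_\sigma\to\nabla(\chi^2)$
uniformly, and $\chi$ is arbitrary. Hence $(v_\sigma)$ is bounded in
$\cL_2$ on every compact subset of $\Omega$. Pass to a subsequence
which converges weakly on all such subsets to a field $v$.

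For given $\chi$ and $D$, fix a compact neighbourhood of the support
of $\chi$ inside $\Omega$. By \eqref{6.7} and \eqref{6.8}, the
contribution of its complement to the right-hand side of \eqref{6.6}
tends to zero. On the neighbourhood itself we use weak convergence on
the right and weak lower semicontinuity on the left. We obtain
\begin{equation}\label{6.9}
\int(\gamma+\|v\|^2)\,\chi^2\,dy\le-2\int v'D\nabla(\chi^2)\,dy .
\end{equation}

\emph{Step 2. The Jacobian.} Let $\omega$ be a probability density
which is the square of a smooth function supported in the ball of
radius $\varepsilon$. Put $u=v*\omega$ on $\Omega_\varepsilon$. Taking
$\chi^2=\omega(x-\cdot)$ in \eqref{6.9} and applying Jensen's
inequality, we get
\begin{equation*}
\gamma+\|u(x)\|^2\le2\tr(DB),\qquad x\in\Omega_\varepsilon,
\end{equation*}
where $B$ is the symmetric part of $\nabla u(x)$. This holds for all
positive definite $D$ with $\det D=1$. If $B$ were not positive
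definite, the infimum of $\tr(DB)$ over such $D$ would be nonpositive.
So $B$ is positive definite, and the choice $D=(\det B)^{1/p}B^{-1}$
gives
\begin{equation*}
\gamma+\|u(x)\|^2\le2p\,(\det B)^{1/p}.
\end{equation*}
Since $\det(I+A)\ge1$ for every antisymmetric $A$, we have
$\det\nabla u\ge\det B$. Therefore $\rho_\gamma(u)\det\nabla u\ge1$.

\emph{Step 3. The map $u$ is one-to-one.} If $\Theta$ is convex, so is
$\Omega_\varepsilon$, and the claim follows by integrating the
inequality $B>0$ along segments. Only Gaussian laws have been used so
far, which proves the last assertion of the lemma.

In the general case let $x_0,x_1\in\Omega$ be Lebesgue points of $v$.
Choose $t\in(0,1)$ so small that $\theta=(1-t)x_0+tx_1\in\Theta$. For
small $r>0$, let $Y$ be uniform on the ball of radius $r$ about $x_0$
with probability $1-t$, and uniform on the ball of radius $r$ about
$x_1$ with probability $t$. The law of $Y-\theta$ belongs to
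$\cQ_\sigma$ for all small $\sigma$. So \eqref{6.5} gives
$\E(Y-\theta)'v_\sigma(Y)\ge0$. Letting $\sigma\to0$ and then $r\to0$,
we obtain
\begin{equation*}
(x_1-x_0)'\big(v(x_1)-v(x_0)\big)\ge0 .
\end{equation*}
By convolution, $u$ satisfies the same inequality for all pairs of
points of $\Omega_\varepsilon$.

Suppose now that $u(x_0)=u(x_1)$ with $x_0\ne x_1$, and put
$x_t=x_0+t(x_1-x_0)$. Since $B>0$ at $x_0$, for small $t>0$ we have
$x_t\in\Omega_\varepsilon$ and $(x_1-x_0)'(u(x_t)-u(x_0))>0$. Then
$(x_1-x_t)'(u(x_1)-u(x_t))<0$, a contradiction. \qed

\subsection{Proof of Lemma \ref{Le.4.2}}

For $x\in\bbr^p$ put $f=\sum_jx_j\phi_j$ and $g=\sum_jx_jg_j$, so that
$x'M_nx=n^{-1}\int_0^ng^2dt$. The function
$t\mapsto\int_t^ne^{a(v-t)}f(v)\,dv$ has derivative $-g$ and vanishes
at $n$. Hence
\begin{equation}\label{6.10}
f(t)=g(t)+|a|\int_t^ng(v)\,dv .
\end{equation}
Taking norms in $\cL_2[0,n]$, we get
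\begin{equation}\label{6.11}
\lambda_{\min}(M_n)\ge(1+bn)^{-2}.
\end{equation}

For $t\in[0,1]$ put $\bar g(t)=n^{-1}\sum_{k=0}^{n-1}g(t+k)$. From now
on, norms of functions are taken in $\cL_2[0,1]$. By Jensen's
inequality, $x'M_nx\ge\|\bar g\|^2$. Averaging \eqref{6.10} over the
$n$ periods gives
\begin{equation*}
f=(I+|a|\cV)\bar g+\mbox{const},\qquad(\cV\bar g)(t)=\int_t^1\bar g(v)\,dv .
\end{equation*}
The operator $\cV+\cV^*$ is the orthogonal projection onto the
constants, and $\tr\cV^*\cV=1/2$. So
\begin{equation*}
(I+|a|\cV)^*(I+|a|\cV)=I+A,\qquad A\ge0,\quad\tr A\le b+b^2/2 .
\end{equation*}

Let $E$ be the subspace of those $x$ for which $f$ has zero mean. Its
dimension is $p$ or $p-1$. For $x\in E$ the function $f$ is the
orthogonal projection of $(I+|a|\cV)\bar g$ onto the functions with
zero mean. Therefore $\|x\|=\|f\|\le\|(I+|a|\cV)\bar g\|$.

Let $P$ be the map $x\mapsto\bar g$ on $E$. We have shown that
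$P^*(I+A)P\ge I$ on $E$. Write $P=U(P^*P)^{1/2}$ with an isometry $U$.
Then
\begin{equation*}
1\le\det(P^*P)\det(I+U^*AU)\le\det(P^*P)\,e^{b+b^2/2}.
\end{equation*}
The compression of $M_n$ to $E$ is at least $P^*P$, so its determinant
is at least $e^{-b-b^2/2}$. If $E=\bbr^p$, the proof is complete.
Otherwise $\det M_n$ is the product of this determinant and a scalar
Schur complement. That complement is at least $\lambda_{\min}(M_n)$,
and it remains to apply \eqref{6.11}. \qed

\end{document}
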